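# Unconditionally Stable Differentiable Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable causal discovery learns a directed acyclic graph (DAG) by gradient descent on a loss plus an acyclicity penalty. Nazaret et al. (2024) proved that power-series penalties are unstable and that the spectral radius is stable, meaning that it scales linearly with the edge weights. We strengthen both statements. Call a penalty *unconditionally stable* if one step size guarantees descent at every penalty strength. This property implies stability. (1) No function of the eigenvalues has it: such a function either vanishes exponentially on long cycles or, like the spectral radius, admits no safe step size. (2) We construct penalties that have it. One is computable in almost quadratic time, and another is within a factor $O(\log d\log\log d)$ of the distance to the DAGs on $d$ nodes. With either, proximal gradient descent reaches an exact DAG in an explicit number of steps. We also show that their correctness theorem for edge preselection fails on pooled interventional data, and we give a preselection rule with a stronger guarantee.

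## 1 Introduction

Causal discovery asks for the DAG that generated a collection of observational and interventional data. Searching over DAGs is hard. Differentiable causal discovery (DCD) instead optimizes over all weighted graphs $A$ and adds a penalty $\gamma h(A)$, where $h$ vanishes exactly on DAGs (Zheng et al., 2018). The strength $\gamma$ is raised until the cycles disappear.

Nazaret et al. (2024) traced the numerical failures of DCD to the choice of $h$. They call $h$ stable if it neither explodes nor vanishes faster than linearly when $A$ is rescaled. They prove that power series trace (PST) constraints are unstable (their Theorem 3.4) and that the spectral radius $h_\rho$ is stable (their Theorem 3.7). Their method, SDCD, preselects edges and then trains with $h_\rho$. They leave open how stability and non-convexity affect gradient-based training.

In this paper, we study stability at the level of a gradient step. If the penalty curves upward anywhere, the step size must shrink as $\gamma$ grows. We show that all constraints built from eigenvalues have this defect, and that constraints built from cycle covers do not.

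Our contributions are:

- We define unconditional stability, prove that it is equivalent to concavity, and show that it implies stability (Theorem 1).
- We extend the instability theorem from PST constraints to all continuous functions of the spectrum, including $h_\rho$ (Theorem 2).
- We classify the homogeneous, Lipschitz, unconditionally stable constraints and give two efficiently computable ones (Theorem 3).
- We prove that training with them uses a step size independent of $\gamma$ and reaches an exact DAG without thresholding (Theorem 4).
- We give counterexamples to the preselection guarantee of SDCD (Proposition 5) and prove a sharper guarantee for a modified rule (Theorem 6).

**Related Work.** Smooth constraints, such as those of Zheng et al. (2018) and Bello et al. (2022), degenerate at DAGs. Wei et al. (2020) showed this for trace polynomials, and Wu et al. (2026) for all smooth exact constraints. Theorem 2 also covers nonsmooth constraints such as $h_\rho$, which is due to Lee et al. (2019).

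Two recent constraints normalize the matrix. That of Yang et al. (2026) meets the criteria of Nazaret et al. Wu and Li (2026) prove finite-time support recovery for theirs, under restricted strong convexity and irrepresentability, with a step size proportional to a smoothing parameter. Neither constraint is unconditionally stable (Section 3.1).

Our two functions are known in combinatorial optimization. One is the *agony* of a network (Gupte et al., 2011; Tatti, 2017). The other is the fractional feedback arc set (Seymour, 1995; Even et al., 1998). Node ranks and feedback arc heuristics have been used in DAG learning by Yu et al. (2021) and Gillot and Parviainen (2022). Linearizing a concave term is classical (Eyre, 1998; Yuille and Rangarajan, 2003), and we borrow the term "unconditionally stable" from numerical analysis. Our contribution is to show that concavity is necessary, that no spectral constraint has it, and what it yields for DCD.

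For preselection, Yu et al. (2018) recover the parents of an untargeted variable by intersecting Markov boundaries across experiments, assuming faithfulness. Mazaheri et al. (2026) identify the graph from $O(d^2)$ interventions under a weakened faithfulness assumption. Theorem 6 applies to any given list of experiments. It draws on invariance (Peters et al., 2016), recursive sink removal (Rolland et al., 2022; arXiv:2612.07642), and the factorizations of Tian and Pearl (2002).

| Constraint | Stable | Safe step at strength $\gamma$ | Distortion | Cost |
|---|---|---|---|---|
| PST | no | $O(1/\gamma)$ at best | $\infty$ | $O(d^3)$ |
| $h_\rho$ | yes | none | $\infty$ | $O(d^2)$ per power iteration |
| $h_{\rm circ}$ | yes | any | $\le d$ | $d^{2+o(1)}$, exact |
| $h_{\rm pack}$ | yes | any | $O(\log d\log\log d)$ | a linear program |

**Table 1.** Acyclicity constraints. The terms are defined in Sections 2 and 3.

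## 2 Background and Notations

### 2.1 Causal Models

Let $G^*=(V,E)$ be a DAG on $d$ nodes, with parent sets $\mathrm{pa}_j$ and child sets $\mathrm{ch}_j$. Regime $k\in\{0,\dots,K\}$ has a known target set $I_k$, with $I_0=\varnothing$. It supplies a fraction $\pi_k>0$ of the data and has density

$$p^k(x)=\prod_{j\notin I_k}p_j(x_j\mid x_{\mathrm{pa}_j})\prod_{j\in I_k}g_{jk}(x_j).$$

All factors are strictly positive, and identities between densities hold almost everywhere. The graph is *minimal*: each $p_j$ depends on each of its parents. The density $p^0$ is *faithful* if all its conditional independences come from d-separations in $G^*$. The *Markov boundary* of $j$ under a positive density $q$ is the unique smallest set $S$ with $q(x_j\mid x_{-j})=q(x_j\mid x_S)$.

### 2.2 Differentiable Causal Discovery

**Constraints.** Let $\mathcal A$ be the set of nonnegative $d\times d$ matrices with zero diagonal, since self-loops are masked. An *acyclicity constraint* is a function $h\ge0$ on $\mathcal A$ that vanishes exactly on the acyclic matrices. We write $C_\ell$ for the adjacency matrix of an $\ell$-cycle with unit weights. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is entrywise.

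Let $\operatorname{dist}(A)$ be the $\ell_1$ distance from $A$ to the acyclic matrices. It equals the minimum weight of a feedback arc set. The *distortion* of $h$ is $\sup(h/\operatorname{dist})\,/\inf(h/\operatorname{dist})$, taken over cyclic matrices.

**Stability.** Nazaret et al. require three properties at almost every $A$:

- E-stability: $h(sA)=O(s)$ as $s\to\infty$.
- V-stability: $h(\varepsilon A)=\Omega(\varepsilon)$ as $\varepsilon\to0$, whenever $h(A)\neq0$.
- D-stability: $h$ and $\nabla h$ are defined.

**Objective.** As in SDCD, the parameter $\theta$ consists of a vector $W_e$ for each candidate edge $e$ and further parameters $\omega$. Its graph is $(A_\theta)_e=\|W_e\|$. Given a loss $F$ and $\alpha,\gamma\ge0$, we minimize

$$\Phi(\theta)=F(\theta)+\alpha\|A_\theta\|_1+\gamma h(A_\theta).$$

## 3 Unconditionally Stable Acyclicity Constraints

We first define the stronger notion of stability. We then show that spectral constraints fail it and present constraints that satisfy it.

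### 3.1 Safe Steps

Let $\mathcal B$ be either $\mathcal A$ or the unit box $\{A\in\mathcal A:A_{ij}\le1\}$, and let $\Pi$ be the projection onto $\mathcal B$.

**Definition 1.** Let $h$ be continuous on $\mathcal B$ and differentiable almost everywhere. A step size $\eta>0$ is *safe* for $\gamma h$ on $\mathcal B$ if, for almost every $A\in\mathcal B$ and every linear loss $F$, the step

$$A^+=\Pi\big(A-\eta\nabla(F+\gamma h)(A)\big)$$

does not increase $F+\gamma h$. The constraint is *unconditionally stable* if some $\eta>0$ is safe on $\mathcal A$ for all $\gamma>0$.

A linear loss has no curvature, so any restriction on $\eta$ comes from the penalty alone.

**Theorem 1 (Characterization).** *Let $h$ be an acyclicity constraint as in Definition 1.*

1. *A step $\eta$ is safe for $\gamma h$ on $\mathcal B$ if and only if $\gamma h-\|\cdot\|^2/\eta$ is concave on $\mathcal B$.*
2. *The constraint $h$ is unconditionally stable if and only if it is concave. Every step is then safe.*
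3. *In that case $h$ is stable. Moreover, for all $A,B\in\mathcal A$, $s\ge1$ and $\varepsilon\in[0,1]$,*
$$h(sA)\le s\,h(A),\qquad h\big((1-\varepsilon)B+\varepsilon A\big)\ge\varepsilon\,h(A).$$

The proof is in Appendix A.1. The case $B=0$ gives V-stability at every $A$. General $B$ gives the same protection on the approach to any DAG.

Part 3 rules out the constraints of Wu and Li (2026), which are $O(\|A\|^2)$ near $0$. The constraint of Yang et al. (2026) is scale invariant, so it is not continuous at $0$.

### 3.2 Limitations of Spectral Constraints

**Definition 2.** An acyclicity constraint is *spectral* if, for some $\nu\ge1$, it depends only on the eigenvalues of the entrywise power $A^{\circ\nu}$.

This class contains $h_\rho$ and all PST constraints $\sum_k a_k\operatorname{Tr}A^k$, whether applied to $A$ or to $A\circ A$.

**Theorem 2 (Spectral instability).** *Let $d\ge3$ and let $h$ be spectral. If $\eta$ is safe for $\gamma h$ on the unit box, then*

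$$\eta\,\gamma\,h(\varepsilon C_\ell)\le2\varepsilon^{\ell}\qquad\text{for all }2\le\ell\le d-1,\ \ 0\le\varepsilon\le1.$$

*Consequently, no spectral constraint is unconditionally stable, and $\gamma h_\rho$ has no safe step for any $\gamma>0$. Every spectral constraint also has infinite distortion.*

The proof is in Appendix A.2. Boxes of other sizes follow by rescaling.

The exponential vanishing that Nazaret et al. found for PST constraints is thus forced on any spectral constraint with a safe step. Raising $\gamma$ does not help. If the penalty charges at least $1$ for a $(d-1)$-cycle with weights $1/2$, then every safe step satisfies $\eta\le2^{2-d}$.

### 3.3 Cover Constraints

**Definition 3.** A *cover family* is a compact set $\mathcal M\subset\mathcal A$ such that:

- (i) every $M\in\mathcal M$ is positive on some edge of every cycle;
- (ii) for every DAG, some $M\in\mathcal M$ vanishes on all its edges.

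Its *cover constraint* and its *margin* are

$$h_{\mathcal M}(A)=\min_{M\in\mathcal M}\langle M,A\rangle,\qquad \kappa=\min_{M\in\mathcal M}\ \min_{\text{cycles }C}\ \max_{e\in C}M_e .$$

The margin is positive by compactness. Our two examples are

$$h_{\rm circ}(A)=\min_{r\in\{1,\dots,d\}^d}\ \sum_{i\ne j}(1+r_i-r_j)_+\,A_{ij},$$

$$h_{\rm pack}(A)=\min\Big\{\langle M,A\rangle:\ 0\le M_e\le1,\ \sum_{e\in C}M_e\ge1\text{ for every cycle }C\Big\}.$$

The first ranks the nodes and charges each edge that fails to go up in rank. The second is the dual of fractional cycle packing.

**Theorem 3 (Unconditional stability).** *Let $d\ge3$.*

1. *The cover constraints are exactly the unconditionally stable acyclicity constraints that are Lipschitz and satisfy $h(sA)=s\,h(A)$ for $s\ge0$.*
2. *$h_{\rm circ}$ is a cover constraint with $\kappa=1$ and $\operatorname{dist}\le h_{\rm circ}\le d\cdot\operatorname{dist}$. For fixed-point weights with $O(\log d)$ bits, its exact value and a minimizer can be computed in time $d^{2+o(1)}$ with high probability.*
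3. *$h_{\rm pack}$ is a cover constraint with $\kappa\ge1/d$. It is computable in polynomial time, and*
$$h_{\rm pack}\le\operatorname{dist}\le O(\log d\log\log d)\,h_{\rm pack}.$$

The proof is in Appendix A.3. Evaluating any constraint whose distortion is bounded independently of $d$ is Unique-Games-hard, because approximating $\operatorname{dist}$ within any constant is (Guruswami et al., 2008).

## 4 Unconditionally Stable Causal Discovery

We keep the two stages of SDCD and modify each.

### 4.1 The Method

**Stage 1: Edge preselection.** Call $u\in R\subseteq V$ *removable from $R$* if, for every regime $k$,

$$p^k(x_u\mid x_{R\setminus u})=\begin{cases}p^0(x_u\mid x_{R\setminus u})&\text{if }u\notin I_k,\\ p^k(x_u)&\text{if }u\in I_k.\end{cases}$$

For each node $m$, start from $V$ and delete removable nodes other than $m$, one at a time, until none remains. The resulting set $R_m$ does not depend on the order of deletion (Lemma 8). Computing all these sets takes $O(d^3)$ removability tests.

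Put $D_j=\{m\ne j:j\in R_m\}$. Regress $x_j$ on the other variables in the observational data, with $D_j$ masked. At the population level, the candidate parent set $S_j$ is the Markov boundary of $j$ under $p^0(x_{V\setminus D_j})$.

**Stage 2: Training with a cover constraint.** Write $A_t=A_{\theta_t}$ and $\operatorname{sh}(z,\tau)=(1-\tau/\|z\|)_+z$, with $\operatorname{sh}(0,\tau)=0$. At step $t$, choose $M^t\in\mathcal M$ minimizing $\langle M,A_t\rangle$ and set

$$W_e^{t+1}=\operatorname{sh}\Big(W_e^t-\tfrac1L\nabla_eF(\theta_t),\ \tfrac{\alpha+\gamma M^t_e}{L}\Big),\qquad \omega^{t+1}=\omega^t-\tfrac1L\nabla_\omega F(\theta_t).$$

When $A_t$ is acyclic, we break ties as follows. Call an absent candidate edge *addable* if adding it creates no cycle. Choose $M^t$ to vanish on the present edges and on an addable edge with the largest $\|\nabla_eF(\theta_t)\|$, if there is one. Property (ii) allows this choice. Finding that edge takes one transitive closure.

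### 4.2 Theoretical Guarantees

**Stage 2.** Call $\theta$ an *$\varepsilon$-stationary DAG* if $A_\theta$ is acyclic, $\|\nabla_\omega F\|\le\varepsilon$, and

$$L\,\big\|W_e-\operatorname{sh}(W_e-\nabla_eF/L,\ \alpha/L)\big\|\le\varepsilon\quad\text{for every present or addable edge }e.$$

For $\varepsilon=0$, this is the first-order condition for minimizing $F+\alpha\|A_\theta\|_1$ over DAGs (compare Wei et al., 2020).

**Theorem 4.** *Let $F$ be bounded below with $L$-Lipschitz gradient, not necessarily convex. Let $h$ be a cover constraint. Start from any $\theta_0$, and put $\Delta=\Phi(\theta_0)-\inf F$ and $\Gamma=\sup_{t,e}\|\nabla_eF(\theta_t)\|$.*

1. *For every $\gamma\ge0$, we have $\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac L2\|\theta_{t+1}-\theta_t\|^2$ and $\Gamma\le\sqrt{2L\Delta}$.*
2. *If $\gamma>0$ and $\gamma\kappa\ge2\Gamma$, then $A_t$ is exactly acyclic for all $t>8L\Delta/(\gamma\kappa)^2$.*
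3. *At most $2L\Delta/\varepsilon^2$ of the acyclic iterates fail to be $\varepsilon$-stationary.*

The proof is in Appendix A.4. Since $\Delta$ is affine in $\gamma$, part 1 shows that the condition in part 2 holds for all large $\gamma$. For $h_{\rm circ}$, the bounds depend on $d$ only through $L$, $\Delta$ and $\Gamma$.

**Stage 1.** With infinite data, the first stage of SDCD selects

$$\operatorname*{arg\,max}_{S\subseteq V\setminus j}\ \sup_{q}\sum_{k:\,j\notin I_k}\pi_k\,\mathbb E_{p^k}\log q(x_j\mid x_S)-\lambda|S|. \tag{1}$$

Theorem 4.2 of Nazaret et al. states that, for faithful $p^0$ and small $\lambda$, this set consists of the parents, children and co-parents of $j$. The statement is correct for observational data. It is also correct if a separate $q$ is fitted in each regime. But (1) shares one $q$ across regimes, and $p^k(x_j\mid x_{-j})$ changes when a child of $j$ is targeted.

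**Proposition 5.** *Let $q$ range over all conditionals. Each of the following occurs for a positive, faithful binary model with one intervention.*

1. *Objective (1) discards a true parent for every $\lambda>0$.*
2. *The graph $G^*$ consists of disjoint edges, yet (1) keeps at least $d(d-1)/2$ candidate edges for all small $\lambda$.*

The rule of Section 4.1 avoids both failures. Call two nodes *twins* if every $I_k$ contains both or neither. An edge is *cut* if its ends are not twins. Let $D_j^*$ be the set of nodes reached from $j$ by a directed path whose first edge is cut. The *transitive reduction* of $G^*$ consists of the edges $j\to c$ for which there is no other directed path from $j$ to $c$.

**Theorem 6.** *For any list of interventions, the following hold.*

1. *If $p^0$ is faithful, then*
$$S_j=\mathrm{pa}_j\ \cup\bigcup_{c\,\in\,\mathrm{ch}_j\setminus D_j^*}\big((\{c\}\cup\mathrm{pa}_c)\setminus\{j\}\big).$$
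2. *If every edge of the transitive reduction is cut, then $S_j=\mathrm{pa}_j$ for all $j$, without faithfulness.*
3. *If some edge of the transitive reduction is uncut, then a positive minimal model with a different DAG has the same densities $p^0,\dots,p^K$.*

The proofs are in Appendices A.5 and A.6.

For $K=0$, part 1 is the theorem of Nazaret et al. Further experiments can only shrink $S_j$, and they never remove a parent. With in-degree at most $s$, the total number of candidates is at most $|E|+s\,|E_{\rm uncut}|$.

Parts 2 and 3 show that stage 1 alone returns $G^*$ whenever the densities determine it among positive minimal models. The corresponding identifiability criterion under faithfulness is that every covered edge be cut (Choo et al., 2022).

## 5 Conclusion

A step size can be kept fixed as the acyclicity penalty grows exactly when the penalty is concave. No spectral constraint is concave, while cover constraints are concave and tractable.

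The results are theoretical, and we report no experiments. Theorem 2 is a worst-case statement, Theorem 4 gives stationarity rather than global optimality, and Theorem 6 concerns population distributions. Stochastic gradients and finite samples remain to be analyzed.

## Appendix A: Theoretical Results

### A.1 Proof of Theorem 1

**Part 1.** Put $\psi=\gamma h-\|\cdot\|^2/\eta$. Suppose $\eta$ is safe. Let $A$ be an interior point at which $h$ is differentiable and the descent property holds. Given $B\in\mathcal B$, take the linear loss with gradient $(A-B)/\eta-\gamma\nabla h(A)$. Then $A^+=B$, and descent reads

$$\gamma h(B)\le\gamma h(A)+\gamma\langle\nabla h(A),B-A\rangle+\|B-A\|^2/\eta. \tag{2}$$

Equivalently, $\psi$ lies below its tangent plane at $A$.

Such points $A$ are dense. The infimum of their tangent planes is finite and concave, hence continuous in the interior of $\mathcal B$. It agrees with $\psi$ on a dense set, hence on the whole interior. By continuity, $\psi$ is concave on $\mathcal B$.

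Conversely, if $\psi$ is concave, then (2) holds wherever $h$ is differentiable. The projection satisfies

$$\langle\nabla(F+\gamma h)(A),\,A^+-A\rangle\le-\|A^+-A\|^2/\eta .$$

Combining this with (2) at $B=A^+$ gives descent.

**Part 2.** If $h-\|\cdot\|^2/(\eta\gamma)$ is concave for every $\gamma$, letting $\gamma\to\infty$ shows that $h$ is concave. The converse follows from part 1.

**Part 3.** Concavity and $h(B)\ge0$ give the second inequality. Applying it to the matrix $sA$, with $B=0$ and $\varepsilon=1/s$, gives the first. D-stability is part of Definition 1. ∎

### A.2 Proof of Theorem 2

Fix $\ell$. Take a directed path from $v$ to $u$ with $\ell-2$ edges of weight one, where $u=v$ if $\ell=2$. Add two new nodes $y,z$. Add the path $u\to y\to v$ with both weights $a$, and the path $u\to z\to v$ with both weights $b$. This uses $\ell+1\le d$ nodes. Call the resulting matrix $T(a,b)$.

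The graph has at most two cycles. Both have length $\ell$ and contain $u$. Expanding the determinant over families of disjoint cycles, the characteristic polynomial of $T(a,b)^{\circ\nu}$ is

$$\zeta^d-(a^{2\nu}+b^{2\nu})\,\zeta^{d-\ell}.$$

For a single $\ell$-cycle whose weights have product $x$, the corresponding polynomial is $\zeta^d-x^\nu\zeta^{d-\ell}$. So $h$ takes a common value $\varphi(x)$ on all such cycles, and

$$h(T(a,b))=\varphi\big((a^{2\nu}+b^{2\nu})^{1/\nu}\big).$$

Continuity of $h$ gives $\varphi(x)\to0$ as $x\to0$.

For $x\in[0,1]$, let $X=T(\sqrt x,0)$ and $Y=T(0,\sqrt x)$. Put $c=2^{1/\nu-2}\le1/2$. Then

$$h(X)=h(Y)=\varphi(x),\qquad h\big(\tfrac{X+Y}2\big)=\varphi(cx),\qquad\|X-Y\|^2=4x.$$

By Theorem 1, $\gamma h-\|\cdot\|^2/\eta$ is concave on the unit box. Its midpoint inequality is

$$\gamma\varphi(x)\le\gamma\varphi(cx)+\frac{\|X-Y\|^2}{4\eta}=\gamma\varphi(cx)+\frac x\eta .$$

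Iterating, and using $\varphi(c^nx)\to0$, gives

$$\gamma\varphi(x)\le \frac{x}{\eta(1-c)}\le\frac{2x}\eta.$$

Taking $x=\varepsilon^\ell$ proves the bound.

An unconditionally stable $h$ is concave, so it has a safe step on the unit box and satisfies $h(\varepsilon C_2)\ge\varepsilon h(C_2)$. This contradicts the bound as $\varepsilon\to0$. The identity $h_\rho(\varepsilon C_2)=\varepsilon$ contradicts it in the same way.

Finally, compare $\varepsilon C_2$ with the 2-cycle of weights $1$ and $\varepsilon^2$. They have the same value of $h$, while their distances to the acyclic matrices are $\varepsilon$ and $\varepsilon^2$. The distortion is therefore at least $1/\varepsilon$ for every $\varepsilon\in(0,1)$. ∎

### A.3 Proof of Theorem 3

We use two published results.

- **Chen et al. (2022).** On a graph with $m$ edges and polynomially bounded integer data, minimum-cost flow and single-source shortest paths with negative lengths can be solved exactly in time $m^{1+o(1)}$, with high probability.
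- **Even et al. (1998), extending Seymour (1995).** In a nonnegatively weighted digraph on $d$ nodes, the minimum weight of a feedback arc set is at most $O(\log d\log\log d)$ times the value of its fractional relaxation.

**Part 1.** A minimum of linear functions over a compact set is concave, Lipschitz and homogeneous. By (i), $h_{\mathcal M}$ is positive on cyclic matrices. By (ii), it vanishes on acyclic ones. Theorem 1 then gives unconditional stability.

Conversely, let $h$ be a concave, Lipschitz, homogeneous acyclicity constraint. Let $\mathcal M$ be the closure of the set of its gradients at interior points of differentiability. This set is compact. At such a point $A$, Euler's identity gives $h(A)=\langle\nabla h(A),A\rangle$. Concavity then gives $h(B)\le\langle\nabla h(A),B\rangle$ for all $B\in\mathcal A$. By density and compactness,

$$h(B)=\min_{M\in\mathcal M}\langle M,B\rangle\quad\text{for all }B\in\mathcal A.$$

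Since $h\ge0$, every $M\in\mathcal M$ is nonnegative. Evaluating $h$ at cycles gives (i), and evaluating it at DAGs gives (ii).

**Part 2.** Write $M^r_{ij}=(1+r_i-r_j)_+$ for $i\neq j$. These entries lie in $\{0,\dots,d\}$. Every cycle has an edge $i\to j$ with $r_i\ge r_j$, so $M^r_{ij}\ge1$ on that edge. Constant ranks give equality on all edges. Hence (i) holds and $\kappa=1$. If $r$ lists the positions in a topological order of a DAG, then $M^r$ vanishes on that DAG. This gives (ii).

Deleting the edges with $M^r_e\ge1$ leaves a DAG, so $\operatorname{dist}\le h_{\rm circ}$. Taking $r$ from a topological order of a closest DAG gives $h_{\rm circ}\le d\cdot\operatorname{dist}$.

For the computation, linear programming duality gives

$$\max\Big\{\sum_{i\ne j}X_{ij}:\ 0\le X\le A,\ X\mathbf 1=X^\top\mathbf 1\Big\}=\min_{r\in\mathbb R^d}\sum_{i\ne j}(1+r_i-r_j)_+A_{ij}.$$

The left side is a minimum-cost circulation problem with all costs $-1$. Given an optimal circulation, optimal potentials $r$ are obtained from shortest-path distances in its residual graph, measured from an added source joined to every node by an edge of length zero. These potentials are integers.

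Now replace their distinct values by $1,2,\dots$ in increasing order. No entry of $M^r$ increases, so the new $r\in\{1,\dots,d\}^d$ is still optimal. Both sides therefore equal $h_{\rm circ}(A)$. The result of Chen et al., with $m=O(d^2)$, gives the running time.

**Part 3.** A feasible $M$ has an entry of at least $1/d$ on every cycle. The indicator of the backward pairs of any node order is feasible. This gives (ii) and $h_{\rm pack}\le\operatorname{dist}$. The reverse bound is the result of Even et al. A shortest-cycle computation is a separation oracle for the linear program, so it is solvable in polynomial time. ∎

### A.4 Proof of Theorem 4

**Part 1.** The iterate $\theta_{t+1}$ minimizes the $L$-strongly convex function

$$U_t(\theta)=F(\theta_t)+\langle\nabla F(\theta_t),\theta-\theta_t\rangle+\tfrac L2\|\theta-\theta_t\|^2+\sum_e(\alpha+\gamma M^t_e)\|W_e\|.$$

Smoothness of $F$ and the inequality $h(A)\le\langle M^t,A\rangle$ give $\Phi\le U_t$, with equality at $\theta_t$. Hence

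$$\Phi(\theta_{t+1})\le U_t(\theta_{t+1})\le\Phi(\theta_t)-\tfrac L2\|\theta_{t+1}-\theta_t\|^2 .$$

Summing over $t$ gives

$$\sum_t\|\theta_{t+1}-\theta_t\|^2\le2\Delta/L. \tag{3}$$

Smoothness also gives $\|\nabla F(\theta_t)\|^2\le2L(F(\theta_t)-\inf F)\le2L\Delta$.

**Part 2.** Suppose $A_{t+1}$ has a cycle. Some edge $e$ on it has $M^t_e\ge\kappa$. Since $W_e^{t+1}\ne0$,

$$0<\|W_e^{t+1}\|=\Big\|W_e^t-\frac{\nabla_eF(\theta_t)}L\Big\|-\frac{\alpha+\gamma M^t_e}L\le\|W_e^t\|-\frac{\gamma\kappa}{2L}.$$

This has two consequences. First, $\|\theta_{t+1}-\theta_t\|\ge\gamma\kappa/(2L)$. Second, $h(A_t)=\langle M^t,A_t\rangle\ge\kappa\|W_e^t\|>0$, so $A_t$ is also cyclic.

Thus, if $A_t$ is cyclic, each of the first $t$ steps has length at least $\gamma\kappa/(2L)$. By (3), $t\le8L\Delta/(\gamma\kappa)^2$.

**Part 3.** Let $\theta_t$ be acyclic and not $\varepsilon$-stationary. For an absent edge, the residual in the definition of stationarity equals $(\|\nabla_eF\|-\alpha)_+$. Among addable edges, it is largest at the edge chosen by the tie-break.

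So some residual exceeds $\varepsilon$ at $\omega$, at a present edge, or at the chosen edge. Since $M^t$ vanishes on these edges, that block moves by exactly its residual divided by $L$. Hence $\|\theta_{t+1}-\theta_t\|>\varepsilon/L$, and (3) gives the count. ∎

### A.5 Proof of Proposition 5

The likelihood term in (1) is proportional to the expected log-likelihood under the mixture $\bar p$ of the regimes that do not target $j$. It is maximal exactly for the sets $S$ that contain the Markov boundary of $j$ under $\bar p$. For small $\lambda$, (1) therefore returns that boundary.

In both examples, $x_i\in\{\pm1\}$, $\pi_0=\pi_1=1/2$, and targeted variables are uniform.

**Part 1.** Let $G^*$ have edges $1\to2$, $1\to3$ and $2\to3$, with

$$p^0(x)=\tfrac18\big(1+\tfrac25x_1x_3+\tfrac25x_2x_3+\tfrac1{25}x_1x_2\big)>0 .$$

The covariances are $c_{12}=1/25$ and $c_{13}=c_{23}=2/5$. The conditional covariance of $x_i,x_j$ given the third variable $x_l$ is $c_{ij}-c_{il}c_{jl}$. None of these six numbers vanishes, so $p^0$ is faithful.

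Take $I_1=\{3\}$. Then $p^1=\frac18(1+\frac1{25}x_1x_2)$, and the mixture for $j=2$ is

$$\bar p(x)=\tfrac18\big(1+\tfrac15x_1x_3\big)\big(1+\tfrac15x_2x_3\big).$$

The Markov boundary of node $2$ under $\bar p$ is $\{3\}$. For every $\lambda>0$, this set scores strictly higher than both $\{1\}$ and $\{1,3\}$. The true parent $1$ is discarded.

**Part 2.** Let $d$ be even. Take the edges $2i-1\to2i$ and the faithful density $p^0=2^{-d}\prod_i(1+x_{2i-1}x_{2i}/2)$. Let $I_1$ be the set of even nodes, so that $p^1$ is uniform. Then

$$\mathbb E_{\bar p}[x_1\mid x_{-1}]=\frac{x_2}2\cdot\frac{P}{1+P},\qquad P=\prod_{i\ge2}\Big(1+\frac{x_{2i-1}x_{2i}}2\Big).$$

This depends on all $d-1$ other variables. By symmetry, each of the $d/2$ odd nodes keeps $d-1$ candidates. ∎

### A.6 Proof of Theorem 6

Fix a topological order $<$ of $G^*$. For $m\in R\subseteq V$ and $Z\subseteq R$, define

$$q_m^R=p^0\big(x_m\mid x_{\{i\in R:\ i<m\}}\big),\qquad Q_Z^R=\prod_{m\in Z}q_m^R .$$

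If $R$ is ancestral, meaning closed under taking parents, then $q_m^R=p_m$. A function is *free of $u$* if it does not depend on $x_u$. A set is *reachable* if it is obtained from $V$ by successively deleting removable nodes.

**Lemma 7.** *If $u\notin Z$ and $Q_Z^R$ is free of $u$, then $q_m^R$ is free of $u$ for every $m\in Z$.*

*Proof.* Let $m$ be the last node of $Z$. No other factor of $Q_Z^R$ involves $x_m$, so $Q^R_{Z\setminus m}=\int Q^R_Z\,dx_m$ is free of $u$. The ratio $q^R_m=Q^R_Z/Q^R_{Z\setminus m}$ is then free of $u$ too. Induct on $|Z|$. ∎

**Lemma 8.** *Let $R$ be reachable.*

- *(a) A node $u$ is removable from $R$ if and only if $q_m^R$ is free of $u$ for every $m\in R$ that is not a twin of $u$.*
- *(b) If $u\neq v$ are both removable from $R$, then $v$ is removable from $R\setminus u$.*

*Consequently, $R_m$ does not depend on the order of deletion, and it is contained in every reachable set that contains $m$.*

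*Proof.* We maintain, along the deletions, the factorization

$$p^k(x_R)=Q^R_{R\setminus I_k}\prod_{m\in R\cap I_k}g_{mk}(x_m)\qquad\text{for all }k. \tag{4}$$

It holds for $R=V$. Assume it holds for $R$. Fix $u\in R$, and let $T$ be the set of twins of $u$ in $R$, including $u$.

*Step 1: (4) implies (a).* Suppose $u$ is removable, and let $m\in R\setminus T$. Some $I_k$ contains exactly one of $u$ and $m$.

- If $u\in I_k$, then $p^k(x_R)/g_{uk}(x_u)=p^k(x_{R\setminus u})$ is free of $u$. By (4), so is $Q^R_{R\setminus I_k}$.
- If $m\in I_k$, then $p^0(x_R)/p^k(x_R)=p^0(x_{R\setminus u})/p^k(x_{R\setminus u})$ is free of $u$. By (4), so is $Q^R_{R\cap I_k}$.

In both cases, Lemma 7 shows that $q^R_m$ is free of $u$.

Conversely, suppose all $q_m^R$ with $m\notin T$ are free of $u$. If $u\notin I_k$, then $T\cap I_k=\varnothing$, and (4) gives

$$p^k(x_u\mid x_{R\setminus u})=Q^R_T\Big/\int Q^R_T\,dx_u .$$

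This does not depend on $k$. If $u\in I_k$, then $T\subseteq I_k$, and $x_u$ enters (4) only through $g_{uk}$. Hence $u$ is removable.

*Step 2: deleting a removable $u$ preserves (4).* For $m\notin T$, the factor $q_m^R$ is free of $u$, so $q_m^{R\setminus u}=q_m^R$. Integrate $p^0(x_R)=Q_R^R$ over $x_u$ and cancel these factors. This gives

$$Q^{R\setminus u}_{T\setminus u}=\int Q^R_T\,dx_u. \tag{5}$$

Now integrate (4) over $x_u$. Use (5) if $u\notin I_k$, and use $\int g_{uk}=1$ if $u\in I_k$. The result is (4) for $R\setminus u$. Thus (4) and (a) hold for all reachable sets.

*Step 3: proof of (b).* Let $m\in R\setminus u$ be a non-twin of $v$. If $m\notin T$, then $q_m^{R\setminus u}=q_m^R$ is free of $v$. If $m\in T$, then no node of $T$ is a twin of $v$, so $Q_T^R$ is free of $v$. By (5) and Lemma 7, so is $q_m^{R\setminus u}$. Now apply (a).

*Step 4: order of deletion.* By (b), two different first deletions $u,v\ne m$ from $R$ can both be continued to $R\setminus\{u,v\}$. By induction on $|R|$, all maximal deletion sequences that spare $m$ end in the same set. Any deletion sequence that spares $m$ extends to a maximal one, which gives the last claim. ∎

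By (a), a node with no child in a reachable ancestral set is removable from it. Hence every ancestral set is reachable, by deleting its complement in reverse topological order.

**Proof of part 1.** We show that $D_j=D_j^*$.

The set $U=V\setminus D_j^*$ is ancestral and contains $j$. Every child of $j$ in $U$ is a twin of $j$. By Lemma 8(a), $U\setminus j$ is reachable. So for $m\in U\setminus j$, we have $R_m\subseteq U\setminus j$, and therefore $m\notin D_j$. This proves $D_j\subseteq D_j^*$.

For the reverse inclusion, we use the following claim.

*If $R$ is reachable and $v_0\to\dots\to v_n$ is a directed path whose only node in $R$ is $v_n$, then all nodes of the path are twins.*

We induct on $n$, the case $n=0$ being trivial. Among $v_0,\dots,v_{n-1}$, let $v_t$ be the last to be deleted, and let $R'\supset R$ be the set it was deleted from. The only nodes of the path in $R'$ are $v_t$ and $v_n$. Hence the subpath from $v_t$ to $v_n$ d-connects them given $\{i\in R':i<v_n\}\setminus\{v_t\}$.

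By faithfulness, $q^{R'}_{v_n}$ depends on $x_{v_t}$. Since $v_t$ is removable from $R'$, Lemma 8(a) forces $v_t$ and $v_n$ to be twins. The induction hypothesis applies to $v_0\to\dots\to v_t$ with $R'$, and to $v_{t+1}\to\dots\to v_n$ with $R$. This proves the claim.

Now let $m\in D_j^*$, and suppose $j\notin R_m$. Take a path from $j$ to $m$ whose first edge is cut, and stop it at its first node in $R_m$. By the claim, its first two nodes are twins, a contradiction. Thus $D_j=D_j^*$.

Since $U$ is ancestral, $p^0(x_U)$ is Markov and faithful to the induced graph $G^*[U]$. The Markov boundary of $j$ therefore consists of its parents, its children in $U$, and the other parents of those children. This is the stated formula.

**Proof of part 2.** Let $R$ be ancestral, and suppose $u\in R$ has a child $c\in R$. The first edge $u\to b$ of a longest path from $u$ to $c$ belongs to the transitive reduction, so it is cut. Also $b\in R$, and $q^R_b=p_b$ depends on $x_u$ by minimality. By Lemma 8(a), $u$ is not removable.

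The removable nodes of an ancestral set are therefore exactly its sinks, and every reachable set is ancestral. It follows that $R_m$ consists of $m$ and its ancestors. So $D_j$ is the set of proper descendants of $j$. The conditional of $x_j$ given its non-descendants is $p_j$, and minimality gives $S_j=\mathrm{pa}_j$.

**Proof of part 3.** We use arc reversal (Shachter, 1986). Let $j\to c$ be an uncut edge of the transitive reduction, and put $Z=(\mathrm{pa}_j\cup\mathrm{pa}_c)\setminus\{j\}$. No node of $Z$ is a descendant of $j$. Hence some topological order places $c$ immediately after $j$. Define

$$p'_c(x_c\mid x_Z)=\int p_j\,p_c\,dx_j,\qquad p'_j(x_j\mid x_c,x_Z)=\frac{p_j\,p_c}{p'_c}.$$

Keep all other factors, and drop any parent on which a new factor does not depend. The result is a positive minimal model. It is acyclic, because it follows the order with $j$ and $c$ swapped, and it lacks the edge $j\to c$.

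We have $p'_jp'_c=p_jp_c$. Since $j$ and $c$ are twins, each regime either keeps both factors or replaces both. All the densities $p^k$ are therefore unchanged. ∎
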